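\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}[Prop]{Lemma}
\newtheorem{Thm}[Prop]{Theorem}
\newtheorem{Def}[Prop]{Definition}
\newtheorem{Rem}[Prop]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}

\begin{document}
\begin{frontmatter}

\title{Funnel recovery for stable minimum phase systems with one saturated input: an exact criterion and its undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

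\begin{abstract}
We ask when the input-constrained funnel controller can be tuned to regain its desired funnel from every initial state and for every reference that is feasible with a given input margin. We consider stable, minimum phase, single-input single-output linear systems with relative degree one and known control direction. Such a tuning exists for all margins and all funnels if, and only if, the system is absolutely stable under all bounded nonnegative time-varying gains. We then prove that no algorithm decides this property, even for systems of bounded order, when the coefficients belong to a fixed computable ordered field. Over this field, the continuous-time absolute stability problem with one time-varying gain and the sector $[0,\infty)$ is therefore undecidable.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec:Intr}

This paper addresses a question left open by the input-constrained funnel controllers of~\cite{Berg24,Berg25}. These controllers widen the performance funnel during saturation, and the funnel returns to its desired shape if the saturation ends. The second statement is conditional, and one would like to know in advance whether the saturation does end.

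Existing guarantees rest on sufficiently large saturation levels or feasibility inequalities, see~\cite{HopfIlch10,Berg24,DongGuo26}, or obtain bounded signals from an input-to-state stability assumption, see~\cite{TrakBech24} and the discussion in~\cite{NiHuan26}. We look for a necessary and sufficient condition, for systems
\begin{equation}\label{eq:Sys}
 \dot x_{\rm p}=Ax_{\rm p}+Bu,\qquad y=Cx_{\rm p},\qquad u=\sat(v),
\end{equation}
with scalar input and output and $\sat(v)=\sgn(v)\min\{|v|,M\}$, $M>0$. The systems are stable, minimum phase and of relative degree one, the control direction is known, and the reference can be produced by an input strictly inside the limits.

Theorem~\ref{Thm:Crit} gives the condition. The controller can be tuned for every input margin and every desired funnel precisely when all solutions of
\begin{equation}\label{eq:Lure}
 \dot x(t)=\big(A-\delta(t)BC\big)x(t)
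\end{equation}
tend to zero for every bounded measurable $\delta\ge0$. This is the classical problem of absolute stability with one time-varying gain in the sector $[0,\infty)$.

The main result, Theorem~\ref{Thm:Undec}, shows that the condition is undecidable for systems of bounded order with coefficients in a computable field~$\K$ defined below. Moreover, every algorithmically checkable class of certificates for it misses some system that satisfies it. The field contains one transcendental number, and we do not settle the case of rational coefficients.

Absolute stability has long been used to obtain sufficient conditions for the convergence of forced motions, see~\cite{Yaku64}. Its characterization by convex Lyapunov functions and invariant norms is due to~\cite{MolcPyat89} and~\cite{Bara88}, and we use that idea in Lemma~\ref{Lem:Norm}. The variational approach and the solution in dimension two are surveyed in~\cite{Marg06}.

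Undecidability is known in discrete time for bounded matrix products, saturated systems and linear predictive control, see~\cite{BlonTsit00,BlonBour01,Lofb26}. In continuous time it was recently established for polynomial vector fields by~\cite{Kord26} and~\cite{ShevLiu26}, and for uniform stability of general switched linear systems in~\cite{Swit27}. The last result is the closest to ours. In~\eqref{eq:Lure}, however, only one scalar can be varied, and it multiplies a fixed matrix of rank one. To our knowledge, undecidability was not known in this setting. All information has to be stored in the switching times, and the main task is to prove that no deviation from the intended times is profitable.

\textit{Nomenclature.}\
We write $\N_0=\N\cup\{0\}$ and $\|\cdot\|$ for the Euclidean norm. Put
\[
 \rho=\sqrt2-1,\qquad \ell=-\ln\rho\approx0.88,\qquad \varpi=\pi/\ell .
\]
Let $\K\subset\R$ be the field generated by $\varpi$ and the real algebraic numbers. Since $(1+\sqrt2)^{\mathrm i\varpi}=-1$, the Gelfond--Schneider theorem shows that $\varpi$ is transcendental. Elements of~$\K$ can thus be stored as rational functions of~$\varpi$, and arithmetic, equality and order in~$\K$ are computable.

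\textit{System class.}\
We work with the following systems.

\begin{Def}
We write $(A,B,C)\in\Sigma$ if the triple is controllable and observable, $A$ is Hurwitz, all zeros of $C(sI-A)^{-1}B$ have negative real part, and $CB=1$.
\end{Def}

The value $CB=1$ is a normalization of the output.

\textit{Control objective.}\
A reference $y_{\rm ref}$ has \emph{load} $\lambda\in(0,1)$ if
\[
 y_{\rm ref}=Cx_*,\qquad \dot x_*=Ax_*+Bu_*,\qquad \|u_*\|_\infty\le\lambda M
\]
for some $x_*$ and some measurable $u_*$. Such a reference lies in $W^{1,\infty}$. The state error $x=x_{\rm p}-x_*$ and the tracking error $e=y-y_{\rm ref}$ obey
\begin{equation}\label{eq:Err}
 \dot x=Ax+B(u-u_*),\qquad e=Cx .
\end{equation}
The aim is to keep $|e(t)|<\psi(t)$, with a funnel boundary $\psi$ that eventually follows its desired dynamics $\dot\psi=-\alpha\psi+\beta$.

\section{Funnel control structure}\label{Sec:Struc}

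For relative degree one, the controller of~\cite{Berg25} reads
\begin{equation}\label{eq:FC}
\boxed{\begin{aligned}
 v&=N(k)\,e,\qquad k=\big(1-e^2/\psi^2\big)^{-1},\\
 \dot\psi&=-\alpha\psi+\beta+\psi\,\frac{|v-\sat(v)|}{|e|},\quad \psi(0)=\psi^0,
\end{aligned}}
\end{equation}
where the quotient is zero for $e=0$. We admit the design parameters
\begin{equation}\label{eq:Par}
\boxed{\begin{aligned}
 &\alpha,\beta>0,\qquad \psi^0>\beta/\alpha,\\
 &N:[1,\infty)\to(-\infty,0]\ \text{continuous, unbounded.}
\end{aligned}}
\end{equation}
The original design takes $N$ surjective in order to search for the control direction. Here that direction is known, so we fix the sign of~$N$. Solutions are understood in the sense of Carath\'eodory, and $|e(0)|<\psi^0$ is always assumed.

\begin{Lem}\label{Lem:Ex}
For $(A,B,C)\in\Sigma$, the closed loop \eqref{eq:Sys},~\eqref{eq:Err},~\eqref{eq:FC} has a solution. Every maximal solution is global and satisfies $|e|<\psi$ and $\psi>\beta/\alpha$.
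\end{Lem}
\begin{pf}
On the set where $|e|<\psi$ and $\psi>\beta/\alpha$, the right-hand side is continuous in the state, because the quotient vanishes for small~$|e|$. So maximal solutions exist. On a bounded interval of existence, $x$ and $\dot e$ are bounded and $\psi-\beta/\alpha\ge(\psi^0-\beta/\alpha)\ee^{-\alpha t}$. If $k\ge4/3$, then $|e|\ge\beta/(2\alpha)$ and
\[
 \tfrac{\rm d}{{\rm d}t}\ln\tfrac{|e|}{\psi}\le\alpha+\tfrac{2\alpha}{\beta}\big(M+\sup|\dot e|\big)-|N(k)|.
\]
Hence $k$ cannot cross upwards a level above $4/3$ at which $|N|$ is sufficiently large. So $k$ is bounded, and $\dot\psi\le\beta+|N(k)|\psi$ bounds~$\psi$. The solution can therefore be continued.\hfill$\Box$
\end{pf}

A solution \emph{recovers} if $|v(t)|\le M$ for all large~$t$. In that case $\psi(t)\to\beta/\alpha$ exponentially.

\begin{Def}
A system in $\Sigma$ has \emph{full authority} if for all $\lambda\in(0,1)$ and $\alpha,\beta>0$ there is an $N$ as in~\eqref{eq:Par} such that every global closed-loop solution recovers, for all initial data and all references of load~$\lambda$.
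\end{Def}

We will relate this property to \emph{resets}, that is, impulses which move the output to zero. A reset applies the projection $P=I-BC$ to the state. Let $\cS$ be the semigroup generated by $P$ and the matrices $\ee^{At}$, $t\ge0$, and let $g(t)=C\ee^{At}B$. The \emph{amplitudes} of a finite sequence $t_0<t_1<\dots$ are defined by
\begin{equation}\label{eq:Amp}
 u_0=1,\qquad \sum\nolimits_{j\le i}g(t_i-t_j)u_j=0\quad(i\ge1).
\end{equation}
They describe a unit impulse at $t_0$ followed by resets at the other times.

\begin{Lem}\label{Lem:Norm}
Let $(A,B,C)\in\Sigma$.
\begin{enumerate}
\item $\cS$ is bounded if, and only if, the amplitudes of all sequences have a common bound.
\item Let $\cS$ be bounded and put $\|x\|_*=\sup_{\Pi\in\cS}\|\Pi x\|$. Suppose that $\dot x=Ax+B\tilde u$, $e=Cx$, with $\tilde u$ locally bounded and $\tilde ue\le0$ almost everywhere. Then $\|x(t)\|_*$ is nonincreasing. If it is constant on an interval, then $\tilde ue=0$ almost everywhere on that interval.
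\item Let $\cS$ be unbounded. Then there are finitely many step functions $\delta\ge0$, each on a compact interval, such that every unit vector is steered by~\eqref{eq:Lure}, with one of them, to a point where $|Cx|>3\|C\|$.
\end{enumerate}
\end{Lem}
\begin{pf}
(i) With $\tau_j=t_{j+1}-t_j$ we have $u_i=-C\ee^{A\tau_{i-1}}P\cdots P\ee^{A\tau_0}B$. By continuity in the $\tau_j$, the amplitudes are bounded exactly when $C\cS B$ is. The vectors $\ee^{At}B$ span the state space and the rows $C\ee^{At}$ span its dual, so this is equivalent to boundedness of~$\cS$.

(ii) At almost every $t$ with $e(t)\neq0$ we have, as $\tau\downarrow0$,
\[
 x(t+\tau)=\ee^{A\tau}\big((1-\vartheta)x(t)+\vartheta Px(t)\big)+o(\tau),
\]
where $\vartheta=-\tau\tilde u(t)/e(t)\in[0,1]$. At almost every $t$ with $e(t)=0$ we have $\dot e(t)=0$, and thus $x(t+\tau)=P\ee^{A\tau}x(t)+o(\tau)$. Elements of $\cS$ do not increase $\|\cdot\|_*$, which proves monotonicity.

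Now let the norm be constant, and let $\tilde ue<0$ on a set of positive measure. Choose an interval $[t',t'']$ on which $e\neq0$, and a subset of positive measure on which $|\tilde u|$ is bounded away from zero. By controllability and analyticity, the Gramian over this subset is invertible. A small change of $\tilde u$ on the subset therefore steers $x(t')$ to $(1+\vartheta)x(t'')$ for some $\vartheta>0$ and preserves $\tilde ue\le0$. This contradicts monotonicity.

(iii) For $x\ne0$ choose $t\ge0$ with $C\ee^{At}x\ne0$. Then $B$ is a multiple of $\ee^{At}x-P\ee^{At}x$. As $C\cS B$ is unbounded, so is $C\cS x$. Since $\ee^{(A-n^2BC)/n}\to P$, every element of $\cS$ is a limit of transition matrices of~\eqref{eq:Lure} with step functions $\delta\ge0$. The claim follows by compactness of the unit sphere.\hfill$\Box$
\end{pf}

\section{Funnel recovery -- main results}\label{Sec:Main}

We first characterize full authority.

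\begin{Thm}\label{Thm:Crit}
For $(A,B,C)\in\Sigma$ and $M>0$ the following are equivalent:
\begin{enumerate}
\item the system has full authority;
\item $\cS$ is bounded;
\item for every bounded measurable $\delta\ge0$, all solutions of~\eqref{eq:Lure} tend to zero.
\end{enumerate}
If they hold, then $N(s)=-\gamma s$ is a suitable choice for all sufficiently large~$\gamma$, depending on $\lambda$ and $\beta/\alpha$. If they fail, then there are $\lambda<1$ and $c_0>0$ such that every choice~\eqref{eq:Par} admits a reference of load~$\lambda$ and a closed-loop solution with $\limsup_{t\to\infty}|e(t)|\ge c_0$.
\end{Thm}
\begin{pf}
\emph{Step 1}: We show that (ii) implies (iii). Along a solution of~\eqref{eq:Lure}, $\|x(t)\|_*$ decreases to a limit~$R$. Take a locally uniform limit of time shifts of $x$ and a weak$^*$ limit of the shifted inputs $-\delta e$. This gives a trajectory of constant norm $R$ with $\tilde ue\le0$ and $|\tilde u|\le\|\delta\|_\infty|e|$. By Lemma~\ref{Lem:Norm}\,(ii), $\tilde u=0$. Since $A$ is Hurwitz, $R=0$.

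\emph{Step 2}: We show that (ii) implies (i). Let $N(s)=-\gamma s$. The input $\tilde u=u-u_*$ in~\eqref{eq:Err} satisfies $|\tilde u|\le2M$ and
\[
 \tilde u\sgn(e)\le-(1-\lambda)M\quad\text{whenever }|e|\ge M/\gamma .
\]
We claim that $\limsup_{t\to\infty}\|x(t)\|_*$ tends to zero as $\gamma\to\infty$, uniformly over all solutions and references.

These upper limits have a common bound because $A$ is Hurwitz. If the claim fails, they converge to some $R>0$ along solutions with $\gamma\to\infty$. Shift each solution to a sufficiently late time at which it nearly attains its upper limit, and pass to the limit as in Step~1. We obtain a trajectory on $\R$ with $\|x(t)\|_*\le\|x(0)\|_*=R$, and with $\tilde u\sgn(e)\le-(1-\lambda)M$ where $e\ne0$. By Lemma~\ref{Lem:Norm}\,(ii), its norm equals $R$ and its output vanishes on $(-\infty,0]$. This contradicts the exponential stability of the zero dynamics.

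For large $\gamma$ we thus have $|CAx(t)|\le(1-\lambda)M/2$ eventually. Put $\lambda'=(3+\lambda)/4$. From $\dot e=CAx+u-u_*$ we see that $|e|$ then decreases at a rate of at least $(1-\lambda)M/4$ whenever $\gamma|e|\ge\lambda'M$. So eventually $\gamma|e|\le\lambda'M$. For large $\gamma$, this and $\psi>\beta/\alpha$ give $k\le1/\lambda'$, and hence $|v|\le M$.

\emph{Step 3}: We show that (i) and (iii) fail if $\cS$ is unbounded. Concatenating the gains from Lemma~\ref{Lem:Norm}\,(iii) gives an unbounded solution of~\eqref{eq:Lure}, so (iii) fails.

Next, connect the controller to the auxiliary system
\begin{equation}\label{eq:Aux}
 \dot x=(A-\delta BC)x+(1-\lambda)Bu,\qquad e=Cx .
\end{equation}
The proof of Lemma~\ref{Lem:Ex} applies to this loop as well. The order of the system is at least two, since otherwise $P=0$. So we can start in $\ker C$ with $\|x(0)\|=R$. Apply the gain that Lemma~\ref{Lem:Norm}\,(iii) provides for $x/R$, then put $\delta=0$ until $\|x\|=R$ again, and repeat.

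Choose $R>0$ so small that $\delta|e|\le M/2$ within distance $R$ of all trajectories of~\eqref{eq:Lure} that start with norm $R$ and use one of these gains. Then choose $\lambda\in[1/2,1)$ so close to~$1$ that the last term in~\eqref{eq:Aux} moves those trajectories by less than $R$, and that $\limsup\|x\|<R$ for $\delta=0$. Neither choice depends on~\eqref{eq:Par}. The cycle now repeats forever, and $|e|\ge c_0:=2\|C\|R$ at some time in each cycle.

Set $u_*=\lambda u+\delta e$. Since $ue\le0$, we have $|u_*|\le\lambda M$. Equation~\eqref{eq:Aux} is~\eqref{eq:Err} for this $u_*$, so we have found the required reference and solution. The solution does not recover if $\beta/\alpha<c_0$.\hfill$\Box$
\end{pf}

We now show that no algorithm can evaluate this criterion.

\begin{Thm}\label{Thm:Undec}
There is a computable sequence of systems $(A_\theta,B_\theta,C_\theta)\in\Sigma$, $\theta\in\N$, of bounded order and with entries in~$\K$, such that the $\theta$-th system has full authority if, and only if, the $\theta$-th Turing machine does not halt. Consequently, for systems in $\Sigma$ over~$\K$, each property in Theorem~\ref{Thm:Crit} is undecidable, and the set of systems that have it is not recursively enumerable.
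\end{Thm}

We start from a second-order system for which resets with spacing one are exactly critical. A small perturbation of its impulse response penalizes all reset times except those which spell a word over a finite alphabet. Along such times the amplitudes evaluate a polynomial, and they can grow only if a Diophantine equation is solvable. The encoding of polynomials by triangular matrices is standard, see e.g.~\cite{BellHala08}.

\begin{pf}
By the Davis--Putnam--Robinson--Matiyasevich theorem, see~\cite{Mati93}, there is an integer polynomial $\cP(\theta,\nu)$ such that the $\theta$-th machine halts exactly when $\cP(\theta,\nu)=0$ for some tuple $\nu$ over~$\N_0$.

Throughout, $\eps>0$ is small and $1/\eps\in\N$. The constants in $O(\cdot)$ and the generic constants $c>0$ do not depend on $\eps$, on $\theta$, or on the number and position of the resets. One value of $\eps$ will therefore serve for all~$\theta$.

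\emph{Step 1}: We introduce the second-order system. Define
\begin{align*}
 g_0(t)&=\rho^{t-2}-2\rho^{2t-1},\\
 F(t)&=(1-\rho^{t-1})^2-1,\qquad G(t)=2(\rho^{t-1}-\rho^{2t-1}).
\end{align*}
From $\rho^2+2\rho=1$ we get $g_0(0)=F(0)=1$, $G(1)=1+\rho^2$, $g_0(t)-G(t)=\rho^t$ and
\[
 G(t+\tau)=F(\tau)G(t)+G(\tau)g_0(t).
\]
For arbitrary increasing times $t_j$ and real numbers $u_j$, put $\tau_i=t_{i+1}-t_i$ and
\begin{equation}\label{eq:wd}
\begin{gathered}
 w_i=-\sum_{j\le i}G(t_i-t_j)u_j,\qquad d_i=-\sum_{j\le i}g_0(t_i-t_j)u_j,\\
 z(t)=\sum\nolimits_{t_j\le t}\rho^{t-t_j}u_j .
\end{gathered}
\end{equation}
Then $z(t_i)=w_i-d_i$ and
\begin{equation}\label{eq:Rec}
\begin{aligned}
 w_{i+1}&=F(\tau_i)w_i+G(\tau_i)d_i,\\
 u_{i+1}&=w_{i+1}-d_{i+1}-\rho^{\tau_i}(w_i-d_i).
\end{aligned}
\end{equation}
If $g=g_0+h$ with $h(0)=0$, then the reset condition~\eqref{eq:Amp} at $t_i$ says that
\begin{equation}\label{eq:d}
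 d_i=\sum\nolimits_{j<i}h(t_i-t_j)u_j .
\end{equation}

\emph{Step 2}: We prescribe $h$ on a discrete set. Let $Q_\theta(\nu)$ be $1-2\cP(\theta,\nu)^2$ divided by the largest modulus of its coefficients. At integer points, $Q_\theta$ is positive if $\cP=0$ and negative otherwise.

List the $J$ monomials in $\nu$ of degree at most $2\deg\cP$ by nonincreasing degree. We use vectors $\xi=(\xi_0,\dots,\xi_J)^\top$ in which $\xi_1,\dots,\xi_J$ correspond to these monomials. The alphabet consists of the following \emph{letters}~$a$. Each has a matrix $X_a$ and a vector $\eta_a$, which are zero unless specified.
\begin{itemize}
\item One \emph{increment} for each variable $\nu_j$: $I+X_a$ leaves $\xi_0$ unchanged and acts on the monomials as the substitution $\nu_j\mapsto\nu_j+1$.
\item \emph{Read}: $I+X_a$ adds to $\xi_0$ the linear form in $\xi_1,\dots,\xi_J$ which represents~$Q_\theta$.
\item \emph{Start}: $\eta_a=(0,\dots,0,1)^\top$, which represents $\nu=0$.
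\item \emph{Idle}.
\end{itemize}
All $X_a$ are strictly upper triangular with entries $O(1)$. We write $X_a^i$ for column~$i$.

Let $L=4J+4$. We arrange \emph{slots} in \emph{layers} $0,\dots,L-1$. Layers $0$ and $1$ contain one slot each, called $0$ and~$1$. Layer $l\ge2$ contains a slot $(a,l)$ for every letter~$a$. Enumerate the slots, and if the $n$-th slot $\sigma$ lies in layer~$l$, give it the time $\hat t_\sigma=l+4^n\eps^4$. Uniqueness of expansions in base four yields, for small~$\eps$:
\begin{enumerate}
\item[\textbf{(S)}] If two sums of three slot times agree modulo~$1$, then they involve the same slots with the same multiplicities.
\end{enumerate}
A word $a_0\dots a_{n-1}$ defines a \emph{schedule}. In lap~$i$ the schedule visits the slots $0,1,(a_i,2),\dots,(a_i,L-1)$ at the times $iL+\hat t_\sigma$. It begins at slot~$1$ of lap~$0$ and ends at slot~$1$ of lap~$n$. Its gaps are $\tau=1+O(\eps^4)$, so that
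\[
 F(\tau)=-1+O(\eps^8),\qquad G(\tau)=1+\rho^2+O(\eps^4).
\]

Run~\eqref{eq:Rec} along the schedule of a single letter~$a$, beginning with $w=1$. Take $d=0$ everywhere except in layer~$3$, where $d$ is $\zeta_a$ times the value of $u$ in layer~$2$. The final value of $w$ is affine in $\zeta_a$, with slope of modulus at least~$c$. For $\zeta_a=0$ it is $1+O(\eps^4\cdot\eps^4)$, as $L$ is even. Fix $\zeta_a=O(\eps^8)$ so that it is exactly~$1$. Let $u_{a,l}$ be the resulting value of $u$ in layer $l\ge2$. Then $|u_{a,l}|=1+\rho+O(\eps^4)$.

For $1\le i\le J$ choose $\gamma_{a,i}=O(1)$ so that the inputs $d=1$ at $(a,4i)$ and $d=\gamma_{a,i}$ at $(a,4i+1)$ together have no effect on $w$ at $(a,4i+2)$. Define rows $\mathsf C_\sigma$ and columns $\mathsf B_\sigma$ by
\begin{gather*}
 \mathsf C_0\xi=\xi_0/G(\hat t_1-\hat t_0),\\
 \mathsf C_{(a,4i)}\xi=\xi_i,\qquad \mathsf C_{(a,4i+1)}\xi=\gamma_{a,i}\xi_i,\\
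 \mathsf B_{(a,4i-1)}=\frac{u_{a,4i}}{u_{a,4i-1}}X_a^i,\qquad \mathsf B_{(a,4i)}=-X_a^i,\\
 \mathsf B_{(a,L-1)}=\eta_a/u_{a,L-1},
\end{gather*}
for $1\le i\le J$, and numbers $Z(\sigma',\sigma)$ by
\begin{align*}
 Z\big((b,l),(a,2)\big)&=(-1)^l\eps^6\qquad(b\ne a,\ l\ge3),\\
 Z\big((a,3),(a,2)\big)&=\zeta_a,\\
 Z\big(\sigma',(a,L-1)\big)&=-\frac{u_{a,2}}{u_{a,L-1}}\,Z\big(\sigma',(a,2)\big).
\end{align*}
All remaining $\mathsf C_\sigma$, $\mathsf B_\sigma$ and $Z(\sigma',\sigma)$ are zero.

Let $\mu\in(\rho\eps^8,\eps^8]$ be an integer power of~$\rho$. Let $\cD\subset\eps^4\Z$ be the set of all numbers $\hat t_{\sigma'}-\hat t_\sigma+nL$, $n\in\Z$, and put
\begin{equation}\label{eq:H}
 H(\hat t_{\sigma'}-\hat t_\sigma+nL)=\mu^n\big(\mathsf C_{\sigma'}\mathsf B_\sigma+Z(\sigma',\sigma)\big).
\end{equation}
This is well defined by~(S), because the right-hand side vanishes for $\sigma'=\sigma$. The values of $H$ are algebraic and depend affinely on the coefficients of~$Q_\theta$.

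Call the distances $\hat t_{(b,l)}-\hat t_{(a,2)}$ with $b\ne a$, $l\ge3$ \emph{forbidden}, and let $\cD_0$ be the rest of~$\cD$. All distances within a schedule lie in~$\cD_0$. By triangularity, $\mathsf C_{\sigma'}\mathsf B_\sigma\ne0$ only if the layer of $\sigma'$ is lower than that of~$\sigma$. At positive distances these terms thus carry a factor~$\mu$. So do the terms $Z(\sigma',(a,L-1))$ at distances of at least $1/2$. Hence
\begin{equation}\label{eq:Hsize}
\begin{aligned}
 H(\Delta)&=O(\eps^6\rho^\Delta)&&(\Delta\in\cD,\ \Delta\ge0),\\
 H(\Delta)&=O(\eps^8\rho^\Delta)&&(\Delta\in\cD_0,\ \Delta\ge\tfrac12).
\end{aligned}
\end{equation}

\emph{Step 3}: We construct the system. Let
\[
 \omega(t)=\min\{1,\eps^{-16}\dist(t,\cD_0)^2\}.
\]
We seek an impulse response $g=g_0+h$ with the following properties on $t\ge0$.
\begin{enumerate}
\item[\textbf{(K1)}] $h(t)=O(\eps^6\rho^t)$, $\int_0^\infty|h'(t)|\ee^{t/2}\,{\rm d}t=O(\eps^6)$ and $g''(t)=O(\eps^{-10}\rho^t)$.
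\item[\textbf{(K2)}] If $m\in\N$ and $|t-m|\le\frac14$, or if $m=0$ and $t\le\eps^4/2$, then
\[
 (-1)^mh(t)\ge\rho^t\big(c\eps^6\omega(t)-O(\eps^8)\big).
\]
\item[\textbf{(K3)}] Let $0\le\Delta\in\cD$ and let $m$ be the nearest integer. Then $h(\Delta)=H(\Delta)$, $g'(\Delta)=0$, and for $|t-\Delta|\le\eps^8$,
\[
 (-1)^m\big(g(t)-g(\Delta)\big)\ge c\,\eps^{-10}\rho^\Delta(t-\Delta)^2 .
\]
\end{enumerate}
Fix a smooth $\Theta:\R\to[0,1]$ which is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Fix a smooth nondecreasing $\Omega$ on $[0,\infty)$ with $\Omega(s)=s^2$ for $s\le1$ and $\Omega(s)=2$ for $s\ge2$. Consider
\begin{align*}
 g^*(t)={}&g_0(t)+\sum_{\Delta\in\cD}\Theta\big(\tfrac{t-\Delta}{\eps^8}\big)\big(g_0(\Delta)-g_0(t)+H(\Delta)\big)\\
 &+\eps^6\rho^t\cos(\pi t)\,\Omega\big(\eps^{-8}\dist(t,\cD)\big).
\end{align*}
The set $\cD$ has $O(1)$ points per period, at mutual distance at least~$\eps^4$. So (K1) for $g^*$ follows from~\eqref{eq:Hsize}. For $|t-\Delta|\le\eps^8$ we have
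\[
 g^*(t)=g_0(\Delta)+H(\Delta)+\eps^{-10}\rho^t\cos(\pi t)(t-\Delta)^2,
\]
which gives (K3). In the range of (K2), the last term of $g^*$ and the terms $\Theta H(\Delta)$ with $\Delta$ forbidden have the sign $(-1)^m$. Together they have modulus at least $c\eps^6\rho^t\omega(t)$. The rest of $g^*-g_0$ is $O(\eps^8\rho^t)$, which gives (K2).

By construction,
\[
 g^*(t)=\rho^tY_1(t)+\rho^{2t}Y_2(t)+\mu^{t/L}Y_3(t)
\]
with smooth $L$-periodic functions $Y_j$, and $Y_j$ and $Y_j'/\ell$ take algebraic values on~$\cD$. We obtain $g$ by replacing each $Y_j$ by a trigonometric polynomial with coefficients in~$\K$ that has the same values and first derivatives on~$\cD$. This can be done with arbitrarily small error in~$C^2$. Indeed, approximate first with rational coefficients. Then correct the finitely many interpolation conditions, which are linear equations over~$\K$, by Hermite interpolation of a fixed degree.

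Make $g-g^*$ and its first two derivatives at most $\eps^8\rho^t$ in modulus. Then $g$ inherits (K1)--(K3). Only $Y_3$ depends on~$\theta$. It is an affine function of the coefficients of $Q_\theta$, which lie in $[-1,1]$, and we approximate its finitely many components once and for all.

In the time variable $\ell t$, the function $g$ is now an exponential polynomial with a fixed finite set of exponents in $\Q+\mathrm i\varpi\Q$. Its real coefficients lie in $\K$ and are computable from~$\theta$. Linear algebra over $\K$ yields a minimal realization $(A_\theta,B_\theta,C_\theta)$ of bounded order. A change of the time unit does not affect the set of amplitudes, so we continue to use~$t$.

The realization is stable and $g(0)=1$. For $\operatorname{Re}s\ge0$ the Laplace transform of $g$ satisfies
\[
 (s+\ell)\hat g(s)=\frac{s+(1+\rho^{-2})\ell}{s+2\ell}+\int_0^\infty\ee^{-st}(h'+\ell h)\,{\rm d}t .
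\]
The fraction has modulus at least~$1$ and the integral is $O(\eps^6)$. Hence the system is minimum phase and belongs to~$\Sigma$.

\emph{Step 4}: We define the gain of a schedule. Let $s_0<\dots<s_n$ be a translate of a schedule or of its mirror image. Its \emph{ideal run} is the solution of~\eqref{eq:Rec} along these times with $w_0=1$ and
\[
 d_i=\sum\nolimits_{0<j<i}H(s_i-s_j)u_j .
\]
Its \emph{gain} is $K=w_n$.

The gain does not change under reflection. To see this, one checks by induction that
\begin{gather*}
 w_i=F(s_i-s_0)-\sum\nolimits_{0<j\le i}G(s_i-s_j)u_j,\\
 \sum\nolimits_{0<j\le i}g(s_i-s_j)u_j=-\tfrac1{2\rho}G(s_i-s_0).
\end{gather*}
Here one uses, besides Step~1, the identities $F(t)+G(t)/(2\rho)=\rho^t$ and $F(t+\tau)=F(t)F(\tau)-G(t)G(\tau)/(2\rho)$. Let $(\Gamma_{ij})$ be the inverse of the lower triangular matrix with entries $g(s_i-s_j)$, $j\le i$. Then
\begin{equation}\label{eq:Green}
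 u_i=-\tfrac1{2\rho}\sum\nolimits_{0<j\le i}\Gamma_{ij}G(s_j-s_0)
\end{equation}
and
\[
 K=F(s_n-s_0)+\tfrac1{2\rho}\sum_{0<j\le i<n}G(s_n-s_i)\Gamma_{ij}G(s_j-s_0).
\]
Reflection reverses the indices and transposes the matrix, so it preserves this expression.

We also record an estimate for arbitrary solutions of~\eqref{eq:Rec} along these times. Write $F_i,G_i$ for the values of $F,G$ at $s_{i+1}-s_i$, and let $r_i=d_i/w_i$. If all $|r_i|\le\eps$, then
\[
 w_{i+1}/w_i=F_i+G_ir_i=-1+O(\eps).
\]
For $0<j<i$, the quotient $u_j/w_i$ is thus a rational function of $r_{j-1},\dots,r_{i-1}$. It and its first derivatives are $O(\ee^{O(\eps)(i-j)})$. Define
\[
 \Phi_i(r)=\sum\nolimits_{0<j<i}H(s_i-s_j)\,u_j/w_i .
\]
By~\eqref{eq:Hsize}, on the cube $|r_j|\le\eps$ we have
\begin{equation}\label{eq:Phi}
 \Phi_i=O(\eps^8),\qquad \partial\Phi_i/\partial r_j=O\big(\eps^8\ee^{-(i-j)/3}\big).
\end{equation}
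The ratios $\bar r_i$ of the ideal run satisfy $\bar r_i=\Phi_i(\bar r)$. By induction they are $O(\eps^8)$. In particular, the $w_i$ of the ideal run alternate in sign.

\emph{Step 5}: We compute the ideal run of a schedule. Let $T_n$ be the value of $w$ at slot~$1$ of lap~$n$. Then $T_0=1$, and $T_n>0$ because $L$ is even. Let $\xi(n)$ be the sum of the vectors $\mu^{n-n'}\mathsf B_\sigma u$ over all visits to slots $\sigma$ in laps $n'<n$. We claim that
\begin{equation}\label{eq:Lap}
\begin{aligned}
 \xi(n+1)&=\mu\big((I+X_{a_n})\xi(n)+\eta_{a_n}T_n\big),\quad\xi(0)=0,\\
 T_{n+1}&=T_n+\xi_0(n+1).
\end{aligned}
\end{equation}

Assume inductively that in each earlier lap, with letter~$b$ say, the values of $u$ in layers $2$ and $L-1$ had the ratio $u_{b,2}:u_{b,L-1}$. Then their contributions through $Z$ cancel in all later laps. Hence at a slot $\sigma$ of lap~$n$ we have $d=\mathsf C_\sigma\xi(n)$, plus the term with $\zeta_a$ in layer~$3$, where $a=a_n$.

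By the choice of $\gamma_{a,i}$, the entry $\xi_i(n)$ affects $w$ only in layer $4i+1$, and affects $u$ only in the layers $4i,4i+1,4i+2$. Therefore $u=u_{a,l}T_n$ in the layers $l=2$, $l=4i-1$ and $l=L-1$, which continues the induction. In layer $4i$ we have $u=u_{a,4i}T_n-\xi_i(n)$. The sum of $\mathsf B_\sigma u$ over the lap is thus $X_a\xi(n)+\eta_aT_n$. This is the first line of~\eqref{eq:Lap}. The second follows from the choice of $\zeta_a$ and~$\mathsf C_0$.

Suppose that $\cP(\theta,\cdot)$ has no zero over $\N_0$. By~\eqref{eq:Lap}, $\xi_0(n)$ is a sum of positive multiples of values $Q_\theta(\nu)$, one for each start letter and later read letter. So $\xi_0(n)\le0$, and for all schedules and their mirror images
\begin{equation}\label{eq:K}
 0<K\le1 .
\end{equation}

Suppose instead that $\cP(\theta,\nu)=0$, and let $m$ be the sum of the entries of~$\nu$. Repeat a word of length $p$ which consists of the start letter, the $m$ increments that produce~$\nu$, the read letter, and idle letters. The read letter in period $i\ge0$ contributes
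\[
 \mu^{m+2}\sum\nolimits_{j=0}^i\mu^{jp}\,T_{(i-j)p}\,Q_\theta\big((j+1)\nu\big)
\]
to~$\xi_0$. Take $p$ so large that $\sum_{j\ge1}\mu^{jp}|Q_\theta((j+1)\nu)|\le Q_\theta(\nu)/2$. Induction shows that $\xi_0\ge0$, that $T_n$ is nondecreasing, and that
\[
 T_{(i+1)p}\ge\big(1+\tfrac12\mu^{m+2}Q_\theta(\nu)\big)T_{ip}.
\]
So the values $u_{a_n,2}T_n$ are unbounded. Each $\Gamma_{ij}$ is an amplitude of the sequence $s_j<\dots<s_i$, and $\sum_jG(s_j-s_0)=O(1)$. By~\eqref{eq:Green} the amplitudes have no common bound. Lemma~\ref{Lem:Norm} and Theorem~\ref{Thm:Crit} show that full authority fails.

It remains to deduce from~\eqref{eq:K} that the amplitudes of \emph{all} sequences have a common bound.

\emph{Step 6}: We show that growth requires nearly equidistant resets. Fix a finite sequence $t_0<t_1<\dots$ with amplitudes~\eqref{eq:Amp}, and use the notation~\eqref{eq:wd}. Put
\[
 V_0=1,\qquad V_{i+1}=\max\{\ee^{-\tau_i/2}V_i,\,|w_{i+1}|\}.
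\]
For smooth $\varphi$ and $s\le t$, integration by parts gives
\begin{multline}\label{eq:Parts}
 \sum\nolimits_{t_j<s}\varphi(t-t_j)u_j=\varphi(t-s)z(s-)\\
 +\int_{-\infty}^s(\varphi'+\ell\varphi)(t-s')z(s')\,{\rm d}s' .
\end{multline}
If $|z(t_j)|\le2V_j$ for all $j<i$, then $|z(s)|\le2V_i\ee^{(t_i-s)/2}$ for $s<t_i$. In that case \eqref{eq:d}, \eqref{eq:Parts} and (K1) yield $d_i=O(\eps^6V_i)$, and hence $|z(t_i)|\le2V_i$. Since $z(t_0)=1$, both bounds hold for all $i\ge1$. In particular $u_i=O(V_i+V_{i-1})$. Also $V_1=O(1)$.

We have $G(\tau)=O(\min\{\tau,1\})$. Moreover, $|F(\tau)|\le1-c\tau$ for $\tau\le\frac12$, and $|F(\tau)|\le1-c\min\{1,(\tau-1)^2\}$ for $\tau\ge\frac12$. For $i\ge1$, \eqref{eq:Rec} therefore gives
\begin{equation}\label{eq:Coarse}
 \ln\frac{V_{i+1}}{V_i}\le
 \begin{cases}
 -c\tau_i,&\tau_i<\frac12,\\
 O(\eps^6)-c\min\{1,(\tau_i-1)^2\},&\tau_i\ge\frac12 .
 \end{cases}
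\end{equation}

Split $t_1,t_2,\dots$ into \emph{clusters} at the gaps of length at least~$\frac12$. Let $p_n$ and $q_n$ be the first and last time in cluster~$n$, and let $U_n$ be the sum of its amplitudes. Let $\hat w_n$ and $S_n$ be the values of $w$ and $\ln V$ at~$p_n$. Within a cluster $V$ does not increase. So it suffices to prove that $S_{n'}-S_n<\eps^5$ whenever $n<n'$. Suppose that this is false.

We will use the following observation twice. Let an index interval be minimal with the property that $S$ rises by at least $\vartheta>0$ between its ends. Then all interior values exceed the initial one by an amount in $(0,\vartheta)$. Hence every increment on the interval is greater than~$-\vartheta$.

Take such an interval for $\vartheta=\eps^5$, and renumber the clusters so that it begins at $n=-1$. For its steps $n\to n+1$, \eqref{eq:Coarse} gives
\[
 q_n-p_n=O(\eps^5),\qquad p_{n+1}-q_n=1+O(\eps^{5/2}).
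\]
Also $S_{n+1}=\ln|\hat w_{n+1}|$, since otherwise $S_{n+1}\le S_n-\frac14$.

Within a cluster, $w_{i+1}-w_i=O(\tau_iV_i)$. For the steps with $n\ge0$, both $w$ and $z$ therefore equal $(1+O(\eps^5))\hat w_n$ on cluster~$n$. For the steps with $n\ge1$ it follows that
\begin{equation}\label{eq:Clu}
\begin{gathered}
 \hat w_{n+1}=-\big(1+O(\eps^5)\big)\hat w_n,\\
 U_n=\big(1+\rho+O(\eps^{5/2})\big)\hat w_n,\\
 R_n(s):=\sum\nolimits_{s<t_j\le q_n}u_j=O(\eps^5|\hat w_n|)
\end{gathered}
\end{equation}
for $s\in[p_n,q_n]$. The last bound uses $R_n(s)=z(q_n)-z(s)+\ell\int_s^{q_n}z$, so it does not depend on the number of resets in the cluster.

For $\varphi\in\{g,h,G\}$, summation by parts in each cluster gives
\begin{multline}\label{eq:Dec}
 \sum_{t_j\le q_n}\varphi(q_n-t_j)u_j=O\big(\ee^{-n/3}|\hat w_n|\big)\\
 +\sum_{i=1}^n\Big(\varphi(q_n-p_i)U_i-\int_{p_i}^{q_i}\varphi'(q_n-s)R_i(s)\,{\rm d}s\Big).
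\end{multline}
The error term accounts for the times before~$p_1$, by~\eqref{eq:Parts} and (K1).

\emph{Step 7}: We show that growth requires a schedule or its mirror image. Let $n_0=\lceil24\ln(1/\eps)\rceil$, so that $\ee^{-n_0/3}\le\eps^8$. For $n>n_0$, \eqref{eq:Clu}, \eqref{eq:Dec} and (K1) show that the value of $d$ at $q_n$ is
\[
 \hat w_n\Big((1+\rho)\sum\nolimits_{m=0}^{n_0}(-1)^mh(q_n-p_{n-m})+O(\eps^8)\Big).
\]
Property (K2) applies to each summand, because $n_0\eps^{5/2}$ is small and $q_n-p_n\le\eps^4/2$. The value of $w$ at $q_n$ has the sign of $\hat w_n$ and modulus at most $|\hat w_n|$. As $|F|\le1$, \eqref{eq:Rec} yields
\begin{equation}\label{eq:Fine}
 S_{n+1}-S_n\le O(\eps^8)-c\eps^6\sum\nolimits_{m=0}^L\omega(q_n-p_{n-m}).
\end{equation}

The steps with $n\le n_0$ raise $S$ by at most $O(n_0\eps^6)<\eps^5/2$. Among the remaining steps we can therefore choose a minimal interval for $\vartheta=\eps^7$. Renumber again, so that its steps are $n=1,\dots,n_*$. Formula~\eqref{eq:Dec} holds in the new numbering, with the same proof. By~\eqref{eq:Fine},
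\[
 \dist(q_n-p_{n-m},\cD_0)=O(\eps^{17/2})\qquad(1\le n\le n_*,\ 0\le m\le L).
\]
For $m=0$ the nearest point of $\cD_0$ is~$0$. Let $s_0=0$, and let $s_n-s_{n-1}$ be the point of $\cD_0$ nearest to $q_n-p_{n-1}$. Define the timing errors
\[
 \chi_{n,i}=q_n-p_i-(s_n-s_i).
\]
Then $\chi_{n,n}$ and $\chi_{n,n-1}$ are $O(\eps^{17/2})$, and for $i<n$
\begin{equation}\label{eq:chi}
 \chi_{n,i}=\sum\nolimits_{j=i+1}^n\chi_{j,j-1}-\sum\nolimits_{j=i+1}^{n-1}\chi_{j,j}.
\end{equation}
Since $\cD_0\subset\eps^4\Z$, it follows that $s_n-s_i\in\cD_0$ whenever $0\le n-i\le L$.

Each gap $s_n-s_{n-1}$ equals $\hat t_{\sigma'}-\hat t_\sigma$ modulo $L$ for a unique pair of slots in cyclically consecutive layers. We denote this pair by $\sigma\to\sigma'$. Consider successive gaps $\sigma_1\to\sigma_2$ and $\sigma_3\to\sigma_4$. Their sum lies in~$\cD$, so (S) gives an equality of multisets $\{\sigma_2,\sigma_4,\sigma_5\}=\{\sigma_1,\sigma_3,\sigma_6\}$ for some $\sigma_5,\sigma_6$. Hence $\sigma_2=\sigma_3$, which we call a forward link, or $\sigma_4=\sigma_1$, a backward link.

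Adjacent links have the same type. Otherwise, the sum of the three gaps involved would be, modulo~$L$, a sum of two slot times minus two slot times from other layers. By~(S), such a number does not lie in~$\cD$.

Thus $(s_n)$ or its mirror image, suitably translated, visits one slot in each successive layer. No forbidden distance occurs, so all $s_n-s_i$ lie in $\cD_0$, and the letters within every complete lap agree. Between any two visits to slot~$1$, the sequence is therefore a translate of a schedule or of its mirror image.

By~\eqref{eq:Fine} we have $n_*\ge c/\eps$. Choose visits $n_1\in[n_0,n_0+L]$ and $n_2\in[n_*-L,n_*]$ to slot~$1$. The steps outside $[n_1,n_2)$ raise $S$ by at most $O(n_0\eps^8)$. Hence
\begin{equation}\label{eq:Rise}
 S_{n_2}-S_{n_1}\ge\eps^7/2 .
\end{equation}

\emph{Step 8}: We show that the timing errors cannot cause this rise, however long the interval is. Put
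\[
 \Lambda_n=\eps^{-10}(\chi_{n,n}^2+\chi_{n,n-1}^2),\qquad
 \bar\Lambda_n=\sum_{j=1}^n\ee^{-(n-j)/3}\Lambda_j .
\]
Both quantities are $O(\eps^7)$. By~\eqref{eq:chi},
\begin{equation}\label{eq:chi2}
 \eps^{-10}\chi_{n,i}^2\le2(n-i+1)\sum\nolimits_{j=i}^n\Lambda_j .
\end{equation}

Let $E_n=-\sum_{i=1}^ng(s_n-s_i)U_i$. For $\varphi=g$, the left-hand side of~\eqref{eq:Dec} is zero. Therefore
\begin{multline*}
 E_n=\sum_{i=1}^n\big(g(s_n-s_i+\chi_{n,i})-g(s_n-s_i)\big)U_i\\
 -\sum_{i=1}^n\int_{p_i}^{q_i}g'(q_n-s)R_i(s)\,{\rm d}s+O\big(\ee^{-n/3}|\hat w_n|\big).
\end{multline*}
Let $n_1\le n\le n_2$ and write $m=n-i$. We have $g'(s_n-s_i)=0$. By (K1) and~\eqref{eq:Clu}, the $i$-th terms of the two sums are thus
\begin{gather*}
 O\big(\ee^{-4m/5}\eps^{-10}\chi_{n,i}^2|\hat w_n|\big),\\
 O\big(\eps^5\ee^{-4m/5}\eps^{-10}(\chi_{n,i}^2+\chi_{i,i}^2)|\hat w_n|\big),
\end{gather*}
respectively.

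For $m\le n_0$ we have $|\chi_{n,i}|\le\eps^8$. By (K3) and~\eqref{eq:Clu}, the term of the first sum then has the sign of~$\hat w_n$. The terms with $m=0,1$ together have modulus at least $c\Lambda_n|\hat w_n|$. For $m>n_0$ we have $\ee^{-4m/5}\le\eps^5\ee^{-m/2}$. Using~\eqref{eq:chi2}, we conclude that
\begin{equation}\label{eq:E}
\begin{aligned}
 E_n/\hat w_n&\ge c\Lambda_n-O\big(\eps^5\bar\Lambda_n+\ee^{-n/3}\big),\\
 |E_n/\hat w_n|&=O\big(\bar\Lambda_n+\ee^{-n/3}\big).
\end{aligned}
\end{equation}

Now form the quantities~\eqref{eq:wd} from the times $s_i$ and the numbers $U_i$, $i\ge1$, and call them $W_n$ and~$D_n$. They satisfy~\eqref{eq:Rec}, and
\[
 D_n=\sum\nolimits_{1\le i<n}H(s_n-s_i)U_i+E_n .
\]
For $n_1\le n\le n_2$, \eqref{eq:Dec} with $\varphi=G$ and the bounds on $\chi_{n,i}$ give $W_n=(1+O(\eps^8))\hat w_n$. In particular $r_n:=D_n/W_n=O(\eps^7)$.

We compare with the ideal run along $s_{n_1},\dots,s_{n_2}$, and index $\Phi_n$, $\bar r_n$, $F_n$, $G_n$ from Step~4 accordingly. Estimating the terms with $i\le n_1$ by~\eqref{eq:Hsize}, we have
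\[
 r_n=\Phi_n(r)+E_n/W_n+O\big(\eps^8\ee^{-(n-n_1)/3}\big).
\]
From here on, all sums run over $n_1\le n<n_2$. Subtract $\bar r_n=\Phi_n(\bar r)$, apply~\eqref{eq:Phi}, and sum. After absorbing a small multiple of the left-hand side, we get
\begin{equation}\label{eq:r}
 \sum\big|r_n-\bar r_n-E_n/W_n\big|=O(\eps^8)\Big(1+\sum|E_n/W_n|\Big).
\end{equation}
The factors $F_n+G_nr_n$ and $F_n+G_n\bar r_n$ are negative. Concavity of the logarithm gives
\[
 \ln\Big|\frac{W_{n_2}}{W_{n_1}}\Big|\le\ln K-\sum\frac{G_n}{|F_n+G_n\bar r_n|}(r_n-\bar r_n).
\]
The weights in this sum lie in $[1,2]$. By \eqref{eq:K}, \eqref{eq:E} and~\eqref{eq:r},
\[
 S_{n_2}-S_{n_1}\le-c\sum\Lambda_n+O(\eps^5)\sum\bar\Lambda_n+O(\eps^8).
\]
Finally, $\sum\bar\Lambda_n=O(\eps^7+\sum\Lambda_n)$. For small $\eps$ we obtain $S_{n_2}-S_{n_1}\le O(\eps^8)$, which contradicts~\eqref{eq:Rise}.

So if $\cP(\theta,\cdot)$ has no zero over $\N_0$, the amplitudes have a common bound. By Lemma~\ref{Lem:Norm} and Theorem~\ref{Thm:Crit}, the system then has full authority. Together with Step~5 this proves the equivalence. The last assertion follows because the non-halting machines are not recursively enumerable.\hfill$\Box$
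\end{pf}

\begin{Rem}
Consider any sound sufficient condition for full authority whose certificates are finite objects that an algorithm can check. Frequency inequalities, linear matrix inequalities and piecewise polynomial Lyapunov functions of arbitrary size over $\K$ are examples. The certified members of the family in Theorem~\ref{Thm:Undec} form a recursively enumerable set. Hence some member has full authority and no certificate. This happens although all members are input-to-state stable.
\end{Rem}

\begin{Rem}
The number $\varpi$ enters because the construction needs both the decay factors and the phases of the modes to be algebraic on~$\cD$. The construction also relies on exact coefficients, and it says nothing about approximate versions of the problem. We leave open whether undecidability persists over~$\Q$, for one prescribed load $\lambda<1$, or for one prescribed finite sector.
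\end{Rem}

\section{Example}\label{Sec:Ex}

In dimension two the criterion can be evaluated by hand. Consider a minimal realization of
\[
 \hat g(s)=\frac{s+b}{(s+1)(s+2)},\qquad b>2 .
\]
The range of $P$ is the line $\ker C$. On this line $P\ee^{A\tau}$ acts as multiplication by
\[
 (b-1)\ee^{-2\tau}-(b-2)\ee^{-\tau}.
\]
For $\tau\ge0$ this factor has maximum $1$ and minimum $-(b-2)^2/(4(b-1))$. By Theorem~\ref{Thm:Crit}, the system has full authority if, and only if,
\[
 b\le4+2\sqrt2\approx6.83 .
\]
Positive realness, which is the circle criterion for this sector, covers only $b\le3$.

For $b=7$ the system is stable and minimum phase. Still, for all sufficiently narrow desired funnels, every choice of $N$ in~\eqref{eq:Par} admits a strictly feasible reference for which the saturation returns forever. The borderline system $b=4+2\sqrt2$ has, up to the time unit, the impulse response $g_0$ on which the proof of Theorem~\ref{Thm:Undec} is built.

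\end{document}
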